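# How Deep Must a Stable Graph Diffusion Backbone Be to Generate Signed Substructure Counts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) relate the substructures a graph diffusion model generates to those its backbone can count, and they propose higher-order GNNs as backbones. We prove a limit on this remedy that holds at every order. For a fixed connected pattern $H$, we tilt $G(n,1/2)$ by the signed count of $H$ and study Gaussian diffusion as $n\to\infty$.

We first consider smooth backbones that are *stable*, meaning that their hidden units have derivatives of subpolynomial size. With variance-preserving aggregation and subpolynomial width and weights, the number of aggregation layers needed to fit this distribution is the treedepth of $H$, up to an additive constant. Below the threshold, a backbone cannot asymptotically beat the edge-independent denoiser, and if it matches that denoiser's loss it generates $G(n,1/2)$. For cycles, with outputs at their natural scale, the threshold is exact: $L$ layers reach length $2^L+1$, and PPGN attains this. A second bound allows arbitrary weights. For any fixed depth and polynomial size bound, polynomial backbones of bounded degree fail on all sufficiently long cycles.

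## 1 Introduction

Graph diffusion models often produce the wrong numbers of small substructures. Wang et al. (2025) measured this failure and explained it through expressivity. They expanded the score in graph polynomials and concluded that a backbone expressing the polynomials of all training subgraphs can express the score. In their experiments, higher-order backbones generate longer cycles, roughly up to the length they can count. They leave open whether weaker backbones can express the score.

The usual tools do not give a robust lower bound here. A Weisfeiler–Leman (WL) argument needs two inputs that the network cannot distinguish. After Gaussian noise is added, all nodes almost surely have different row sums, so the noise supplies node identifiers. Moreover, a sampler needs the score only in mean square, and a network with the wrong score might still generate the right graphs.

We instead follow mixed derivatives through the network. To exploit a pattern, the prediction for an edge must respond jointly to all the other edges of its copies. We show that this response can grow only at a limited rate per layer, whatever the order of the GNN. We then show that a backbone without it generates an Erdős–Rényi graph once its loss is near optimal.

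Our results concern fixed patterns, large dense graphs and signed counts:

- **A treedepth threshold.** For stable backbones with normalized aggregation, treedepth determines the necessary number of layers up to an additive constant. The lower bound allows any order, positional encodings and exact real arithmetic.
- **PPGN is optimal for cycles in this class.** At the natural output scale, $L$ layers fit our cycle distributions up to length $2^L+1$, and no order does better. In particular, PPGN passes its exact counting limit of length 7.
- **A bound for arbitrary weights.** Polynomial backbones of size $n^c$, for fixed $c$, need depth $\Omega(\log\log\ell)$ for cycles of length $\ell$. The same holds for smooth backbones under a derivative bound on the outputs alone.

## 2 Preliminary

We encode a graph on $[n]$ by $A\in\{\pm1\}^{\binom{[n]}2}$, with $+1$ marking an edge. The uniform distribution $G(n,1/2)$ is denoted by $Q$. Norms of vectors and tensors are Euclidean. Limits are taken as $n\to\infty$ with the pattern and the network depth fixed.

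The *treedepth* $\operatorname{td}(F)$ is $0$ if $F$ has no vertices. It is the maximum over components if $F$ is disconnected, and $1+\min_w\operatorname{td}(F-w)$ if $F$ is connected. It is monotone under taking subgraphs, and deleting a vertex lowers it by at most one.

Throughout, $H$ is a connected pattern with $v\ge3$ vertices. A denoiser predicts one edge at a time, so the relevant parameters are
$$t_-(H)=\min_{ab\in E(H)}\operatorname{td}(H-a-b),\qquad t_+(H)=\max_{ab\in E(H)}\operatorname{td}(H-a-b).$$
Both lie between $\operatorname{td}(H)-2$ and $\operatorname{td}(H)$.

| Pattern | $t_-$ | $t_+$ |
|---|---|---|
| Cycle on $\ell$ nodes | $\lceil\log_2(\ell-1)\rceil$ | $\lceil\log_2(\ell-1)\rceil$ |
| Path on $\ell$ nodes | $\lceil\log_2\lceil\ell/2\rceil\rceil$ | $\lceil\log_2(\ell-1)\rceil$ |
| Clique on $r$ nodes | $r-2$ | $r-2$ |

## 3 Testing a Backbone's Capacity to Generate One Substructure

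### 3.1 Signed Counts and the Training Distribution

For a graph $F$ without isolated vertices, let
$$Z_F(A)=n^{-|V(F)|/2}\sum_{x:V(F)\hookrightarrow[n]}\ \prod_{ab\in E(F)}A_{x_ax_b}.$$
Up to scaling, this is the invariant basis polynomial used by Wang et al., evaluated in the $\pm1$ encoding. The *signed count* of $H$ is $\chi=Z_H/\sqrt{|\mathrm{Aut}(H)|}$. Under $Q$ it converges to $N(0,1)$.

The signed count is an affine function of the number of copies of $H$ in the complete graph that contain an even number of non-edges. For cycles, these are the balanced cycles of a signed network. It is also determined by the ordinary counts of the subgraphs of $H$. A total variation (TV) gap for $\chi$ is therefore a TV gap for the joint law of those counts.

Write $[z]_R$ for $z$ clipped to $[-R,R]$. The training distribution $P$ has density
$$h=\frac{dP}{dQ}\propto\exp(\theta[\chi]_R),\qquad \eta\le h\le\eta^{-1},\qquad \eta=e^{-2\theta R}.$$
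It is permutation invariant, and rejection sampling draws from it in expected polynomial time. Under $P$, the count $\chi$ converges to the law $\nu$ whose density relative to $N(0,1)$ is proportional to $e^{\theta[z]_R}$.

Fix $\delta\in(0,1)$. Taking first $\theta$ and then $R$ to be large constants ensures
$$\mathrm{TV}(\nu,N(0,1))>1-\delta,\quad \mathrm{KL}(\nu\|N(0,1))>1/\delta,\quad \mathrm{KL}(\nu\|N(\theta,1))<\delta^2.\tag{1}$$
We keep this choice throughout.

### 3.2 Graph Diffusion Model

We index the Gaussian process $A_t=\alpha_tA+\beta_t\xi$ by $s=\alpha_t^2/\beta_t^2$. After rescaling, the noisy graph is $Y_s=sA+B_s$, where $B$ is a standard Brownian motion. Its score is $f^P_s(y)-y/s$, where $f_s^P(y)=\mathbb E_P[A\mid Y_s=y]$.

Set $\tau=6\log n$. A *denoiser* $f_s(y)$ is measurable and bounded on bounded sets. Its loss and score error are
$$\mathcal L_P(f)=\frac12\int_0^\tau\mathbb E_P\|f_s(Y_s)-A\|^2ds,\qquad \mathrm{Err}_P(f)=\mathcal L_P(f)-\mathcal L_P(f^P).$$
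The sampler solves $d\hat Y=f_s(\hat Y)ds+dB$ from zero and returns $\operatorname{sign}(\hat Y_\tau)$, with an arbitrary output in case of explosion. Call its output law $\hat P_f$.

Girsanov's theorem with localization and Pinsker's inequality give the standard bound (see Chen et al., 2023)
$$\mathrm{TV}(P,\hat P_f)\le\sqrt{\mathrm{Err}_P(f)/2}+1/n.\tag{2}$$
Here $1/n$ bounds the probability that $\operatorname{sign}(Y_\tau)\ne A$. The bound holds for any graph distribution in place of $P$.

The exact denoiser for $Q$ is the entrywise map $\tanh$. We call it the *baseline*.

### 3.3 Two Possible Outcomes

A sequence of denoisers is **accurate** if $\mathrm{Err}_P(f)<\delta^2$ for large $n$. By (2), it then satisfies $\mathrm{TV}(P,\hat P_f)<\delta$ for large $n$.

It is **blind** if
$$\mathcal L_P(f)-\mathcal L_P(\tanh)\ \ge\ \eta\,\mathrm{TV}(\hat P_f,Q)^2-o(1).\tag{3}$$
Blindness has two consequences.

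- **The score is wrong.** By (1) and equation (6) in Appendix A, $\mathrm{Err}_P(f)>1/\delta$ for large $n$.
- **Loss minimization erases the pattern.** If $\mathcal L_P(f)\le\mathcal L_P(\tanh)+o(1)$, then $\mathrm{TV}(\hat P_f,Q)\to0$. The training and generated laws of $\chi$ are then eventually more than $1-\delta$ apart in TV. This applies to any blind $f$ within $o(1)$ of the minimum loss over a class containing the baseline.

## 4 Which Backbones Can Generate the Substructure?

### 4.1 Backbones of Arbitrary Order

A *backbone* of depth $D$ is a collection of smooth functions of $y$, called *units*.

- Layer 0 contains constants and functions $\psi(y_e)$ of a single entry.
- Layer $j\ge1$ first forms affine units $b+\sum_uw_uu$ from units of earlier layers. It then applies *gates* $\varphi(z,z')$ to pairs of these affine units. Each gate is smooth near the range of its arguments.

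Weights and gates may depend on $n$ and $s$. We assume neither weight sharing nor equivariance. The *size* is the number of units. The denoiser is
$$f_e=\tanh(y_e)+\sigma u_e,$$
where $u_e$ is a unit and $\sigma=\sigma(n)>0$ is the *output scale*. Taking $\sigma=1$ covers networks that predict $f_e$ directly, since one more affine unit can subtract $\tanh(y_e)$. The scale $\sigma=1/n$ is the natural one, because the true correction $f^P-\tanh$ has order $n^2$ entries and bounded total energy.

Let $W_j\ge1$ bound $\sum_u|w_u|$ over all affine units of layer $j$ and all $s$. The *gain* is $\Gamma=W_1\cdots W_D$. We say that a backbone has **$L$ normalized aggregations** if $\Gamma\le n^{L/2+o(1)}$.

The name reflects the usual architectures. A layer of a message-passing GNN, a subgraph GNN, PPGN, or a folklore WL network of any order sums over one node index. With the variance-preserving factor $n^{-1/2}$, this sum contributes $\sqrt n$ to the gain. Pointwise networks of subpolynomial width and weights contribute $n^{o(1)}$. A mean contributes nothing, and an unnormalized sum counts as two aggregations.

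### 4.2 Stability

Let $\Lambda_r(y)$ be the largest of the following numbers:

- the number $1$;
- the norms $\|\nabla^ju(y)\|$, over all units $u$ and $1\le j\le r$;
- the absolute partial derivatives of orders $1,\dots,r$ of all gates, evaluated at their arguments.

A sequence of backbones is **stable** if, for all fixed $r,q$ and every compact interval $I\subset(0,\infty)$,
$$\sup_{s\in I}\mathbb E_Q\Lambda_r(Y_s)^q\le n^{o(1)}.$$
Using $P$ instead of $Q$ gives the same condition.

A backbone is **polynomial** if its layer-0 units are polynomials in $(y_e,\tanh y_e)$ and its gates are polynomials, all of degree bounded independently of $n$ and $s$. For such backbones, controlling the activations is enough for stability.

**Proposition 4.1.** *A polynomial backbone of polynomial size is stable if its gate coefficients and the second moments of its units are at most $n^{o(1)}$ in absolute value, uniformly for $s$ in compact subsets of $(0,\infty)$.*

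### 4.3 The Threshold Expressed with Treedepth

**Theorem 4.2.** *Fix $H$ and $\delta$, and let $P$ be as in Section 3.1.*

1. *Every stable backbone with $\sigma\Gamma\le n^{t_-(H)/2-1-\varepsilon}$, for a fixed $\varepsilon>0$, is blind.*
2. *There is an accurate, stable, polynomial backbone of polynomial size with $\sigma=1/n$ and $t_+(H)$ normalized aggregations. It uses $\lceil\log n\rceil$ fixed node colorings as features.*
3. *If $H$ is the $\ell$-cycle, the backbone in part 2 can be a PPGN with $\lceil\log_2(\ell-1)\rceil$ matrix multiplication layers, $O(\ell)$ channels and no node features.*

For a stable backbone with $L$ normalized aggregations, the theorem reads as follows.

- At scale $\sigma=1/n$, it is blind when $L<t_-$, while $L=t_+$ suffices for accuracy. The threshold is exact for every edge-transitive pattern.
- At scale $\sigma=1$, it is blind when $L<t_--2$.

**Corollary 4.3.** *Let $H$ be the $\ell$-cycle. Among stable backbones of any order with $L$ normalized aggregations and $\sigma=1/n$, an accurate one exists if and only if $\ell\le2^L+1$. In that range a PPGN is accurate, and outside it all such backbones are blind. With $\sigma=1$, all are blind when $\ell>2^{L+2}+1$.*

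The idea of the lower bound is to sum a unit's mixed derivatives over the copies of a pattern. At a gate, the chain rule divides the edges of the pattern among several factors. Each summed vertex that is shared between factors costs $n^{-1/2}$, and deleting the shared vertices disconnects the factors from one another. An aggregation recovers at most one factor $\sqrt n$. This is the recursion that defines treedepth.

### 4.4 Backbones with Arbitrary Weights

Large weights and cancellation between unstable units fall outside Theorem 4.2. The next result allows both.

**Theorem 4.4.** *Fix integers $c,D\ge1$, put $K=c(D+1)+4$, and let $H$ be a cycle of fixed length $\ell\ge(48K)^{3^D}$. A backbone of depth $D$ and size at most $n^c$, with arbitrary weights and output scale, is blind if either of the following holds.*

1. *The backbone is polynomial.*
2. *The correction $g=f-\tanh$ satisfies $\max_e\int_I\mathbb E_Q\|\nabla^rg_e(Y_s)\|^2ds=O(n^c)$ for every fixed $r\ge1$ and compact interval $I\subset(0,\infty)$.*

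A GNN of fixed order and depth, with width bounded by a fixed power of $n$, has size at most $n^c$ for some fixed $c$. For such polynomial backbones, cycles require depth $\Omega(\log\log\ell)$. By Theorem 4.2, depth $O(\log\ell)$ suffices for PPGN.

## 5 Related Work

### 5.1 Limits of Diffusion Models

Wang et al. (2025) give a sufficient condition for expressing the score and no converse. Jamadandi et al. (2026) show that several message-passing link predictors with fixed parameters make nearly constant predictions on large Erdős–Rényi graphs, which traps discrete diffusion near its prior. Our Gaussian results cover every order and parameters that depend on $n$. They also control the law of the final sample and locate the depth at which the failure ends.

Montanari and Vu (2025) derive sampling failures from conjectured information–computation gaps. They treat specially constructed near-optimal denoisers and a class of Lipschitz ones. We restrict the architecture and need no hardness conjecture. Dan (2026) recommends signed cycle counts for evaluating graph generators.

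### 5.2 Expressivity and Graph Polynomials

Puny et al. (2023) measure GNN expressivity by equivariant polynomials. PPGN (Maron et al., 2019) has the power of the 2-dimensional folklore WL test, which counts cycles exactly only up to length 7 (Arvind et al., 2020). Grohe (2020) links treedepth to quantifier rank, the logical analogue of depth. These results concern exact computation and indistinguishability. Random node features can remove such limits (Abboud et al., 2021). The communication bounds of Loukas (2020) allow identifiers, but they concern message passing between nodes.

The closest precedent for Theorem 4.2 is due to Komarath et al. (2020), who show that monotone formulas for the homomorphism polynomial of $H$ have optimal size $\Theta(n^{\operatorname{td}(H)})$. Our bound replaces size by gain and monotonicity by stability. It allows subtraction, nonpolynomial gates and mean-square approximation. Products of $\ell_1$ weight norms are a classical capacity measure (Bartlett, 1998).

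Theorem 4.4 adapts the relative rank method with unequal set sizes of Limaye et al. (2021), developed for exact computation by constant-depth algebraic circuits. We apply it pointwise to derivative tensors and average over restrictions to bound correlations. General depth lower bounds for ReLU networks face barriers from threshold circuit complexity (Vardi and Shamir, 2020), which motivates our derivative conditions.

Our constructions use color coding (Alon et al., 1995) and the known relation between paths and Chebyshev polynomials of random matrices (Feldheim and Sodin, 2010; Banerjee and Ma, 2017).

## 6 Conclusion

Raising the order of a backbone cannot replace depth. For stable, normalized backbones and the signed-count distributions studied here, treedepth separates accurate generation from collapse to independent edges. For cycles, PPGN already has the best possible reach per aggregation.

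## 7 Limitation

We analyze population loss and continuous-time Gaussian sampling. The conclusion that samples approach $G(n,1/2)$ needs a loss at most $o(1)$ above the baseline, while the score lower bound needs no such condition. Nonsmooth gates such as ReLU are not covered.

Our graphs are large and dense, and their edge count varies. We make no claim about the marginal law of a single unsigned count or about the synthetic benchmarks of Wang et al. With arbitrary weights, the gap between depths $\log\log\ell$ and $\log\ell$ remains.

## Impact Statement

This work is theoretical. It may inform the choice of architectures and benchmarks for graph generation.

## A From Derivatives to Generated Graphs

In the appendices, expectations are under $Q$ unless marked otherwise. We write $m=\tanh y$, $g=f-\tanh$ and $\rho(s)=\mathbb E\,m_e^2$. Under $Q$, the $m_e$ are independent, symmetric and bounded by one. Also $\rho(s)\to0$ as $s\to0$, and $\rho(s)\to1$ as $s\to\infty$. Constants $C$ do not depend on $n$.

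### A.1 Loss Identities

For a function $r$ of the clean graph, let $\bar r(y)=\mathbb E[r(A)\mid Y_s=y]$. This is the multilinear extension of $r$ evaluated at $m$. Writing $r=r_0+A_er_1$, with $r_0,r_1$ independent of $A_e$, gives
$$\mathbb E[r(A)(A_e-m_e)\mid Y_s=y]=(1-m_e^2)\bar r_1=\partial_e\bar r.$$
Expanding the square in the loss therefore yields
$$\mathcal L_P(f)-\mathcal L_P(\tanh)=\frac12\int_0^\tau\mathbb E\,\bar h\|g\|^2ds-\int_0^\tau\mathbb E\langle g,\nabla\bar h\rangle ds.\tag{4}$$
Put $G^2=\int_0^\tau\mathbb E\|g\|^2ds=2\,\mathrm{Err}_Q(f)$. If $G=\infty$, the loss is infinite and (3) holds, so we assume $G<\infty$.

The process $\bar r(Y_s)$ is a martingale. Itô's isometry gives
$$\int_{s_0}^{s_1}\mathbb E\langle\nabla\bar r,\nabla\bar r'\rangle ds=\mathbb E[\bar r\bar r'(Y_{s_1})]-\mathbb E[\bar r\bar r'(Y_{s_0})].\tag{5}$$
In particular, $\int_0^\tau\mathbb E\|\nabla\bar r\|^2ds\le\mathbb E\,r^2$.

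By Girsanov's theorem, $\mathrm{Err}_P(\tanh)$ is the KL divergence between the path laws of $Y$ under $P$ and $Q$. Their likelihood ratio is $\bar h(Y_\tau)$. Since $\operatorname{sign}(Y_\tau)=A$ with probability at least $1-1/n$, we have $\bar h(Y_\tau)-h(A)\to0$ in $L^2$. As $\eta\le h\le\eta^{-1}$,
$$\mathrm{Err}_P(\tanh)\to\mathrm{KL}(\nu\|N(0,1)).\tag{6}$$

### A.2 A Criterion for Blindness

Let $iH$ be the disjoint union of $i$ copies of $H$, and put $\chi_i=Z_{iH}/|\mathrm{Aut}(H)|^{i/2}$. Janson's limit theorem (Janson et al., 2000, Section 6.4) states that the $\chi_i$ converge jointly in law to $\mathrm{He}_i(Z)$, the monic Hermite polynomials of one standard Gaussian $Z$. We have $\mathbb E\chi_i^2\le i!$, and hypercontractivity bounds all higher moments. Hence
$$\mathbb E(\mathrm{He}_i(\chi)-\chi_i)^2\to0.\tag{7}$$

**Lemma A.1.** *If $\int_I|\mathbb E\langle g,\nabla\bar\chi_i\rangle|\,ds\to0$ for every $i\ge1$ and every compact interval $I\subset(0,\infty)$, then $f$ is blind.*

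*Proof.* Fix $\varepsilon>0$. Polynomials are dense in $L^2(N(0,1))$. By (7), for large $n$ we can write
$$h=c_0+p+r,\qquad p=\sum_{i=1}^jc_i\chi_i,\qquad \mathbb E\,r^2\le\varepsilon^2,$$
with $j$ and the $c_i$ independent of $n$. The $\chi_i$ are multilinear and homogeneous of different degrees, so
$$\mathbb E\,\bar p(Y_s)^2=\sum_ic_i^2\rho(s)^{i|E(H)|}\,\mathbb E\chi_i^2.$$
By (5), there is a fixed compact $I$ with $\int_{[0,\tau]\setminus I}\mathbb E\|\nabla\bar p\|^2ds\le\varepsilon^2$.

In the last term of (4), apply Cauchy–Schwarz to $r$, and to $p$ outside $I$. Apply the hypothesis to $p$ on $I$. This gives
$$\mathcal L_P(f)-\mathcal L_P(\tanh)\ge\frac\eta2G^2-2\varepsilon G-o(1)\ge\frac\eta4G^2-\frac{4\varepsilon^2}\eta-o(1).$$
By (2) applied to $Q$, $G^2/4\ge\mathrm{TV}(\hat P_f,Q)^2-o(1)$. Since $\varepsilon$ is arbitrary, (3) follows. ∎

### A.3 Integration by Parts

Let $\phi_s$ be the $N(0,s)$ density. Each entry of $Y_s$ has density $p_s(y)=\phi_s(y)e^{-s/2}\cosh y$. Define
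$$\kappa(y)=\frac1{2p_s(y)}\int_{y-s}^{y+s}\phi_s(z)\,dz.$$
The bound $\phi_s(y+z)\le\phi_s(y)e^{-yz/s}$ gives $0<\kappa\le se^{s/2}$. Differentiation gives $(\kappa p_s)'=-p_s\tanh$. Consequently
$$\mathbb E[u\,m_e]=\mathbb E[\kappa(Y_e)\,\partial_eu]$$
whenever $u$ is smooth and $u,\partial_eu$ are integrable.

For an edge set $S$ and an injective placement $x$ of its vertices, write
$$\partial^S_x=\prod_{ab\in S}\partial_{x_ax_b},\qquad\kappa_x^S=\prod_{ab\in S}\kappa(y_{x_ax_b}).$$
Differentiate $\bar\chi_i$ in one edge $ab$, and integrate by parts in each remaining edge. With $S=E(iH)\setminus\{ab\}$, we obtain
$$\mathbb E\langle g,\nabla\bar\chi_i\rangle=\frac{n^{-iv/2}}{|\mathrm{Aut}(H)|^{i/2}}\sum_{ab\in E(iH)}\ \sum_{x:V(iH)\hookrightarrow[n]}\mathbb E\big[(1-m_{x_ax_b}^2)\,\kappa^S_x\,\partial_x^Sg_{x_ax_b}\big].\tag{8}$$
In both applications below, the required derivatives are integrable for almost every $s$.

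## B Polynomial Backbones

**Lemma B.1.** *Let $u$ be a polynomial of bounded degree in the variables $y_e,\tanh y_e$. For fixed $r,q$, uniformly for $s$ in a compact $I\subset(0,\infty)$,*
$$\mathbb E\|\nabla^ru\|^2\le C\,\mathbb Eu^2,\qquad\|u\|_{L^q}\le C\|u\|_{L^2}.$$

*Proof.* The one-variable polynomials of this kind form a finite-dimensional space. Equivalence of norms modulo constants gives
$$\mathbb E(\psi')^2\le C\operatorname{Var}\psi,\qquad\|\psi-\mathbb E\psi\|_{L^q}\le C\|\psi-\mathbb E\psi\|_{L^2},$$
uniformly on $I$. The second inequality implies the moment bound for $u$ by hypercontractivity for independent ensembles (Mossel et al., 2010, Section 3).

The first inequality gives $\mathbb E\|\nabla u\|^2\le C\sum_e\mathbb E\operatorname{Var}_e(u)$. Each term of the Efron–Stein decomposition of $u$ involves at most $\deg u$ coordinates, so this sum is at most $\deg(u)\operatorname{Var}u$. Derivatives of $u$ are again polynomials of bounded degree, and we iterate. ∎

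*Proof of Proposition 4.1.* By Lemma B.1 and Minkowski's inequality, each quantity in the definition of $\Lambda_r$ has $L^{q'}$ norm at most $n^{o(1)}$, for every fixed $q'$. There are at most $n^C$ such quantities, with $C$ independent of $q'$. Thus $\|\Lambda_r\|_{L^q}\le n^{C/q'+o(1)}$ for all $q'\ge q$. Take $q'$ arbitrarily large. ∎

## C The Treedepth Lower Bound

Fix an input $y$. Regard a nonempty edge set $S$ as a graph on the set $V(S)$ of its endpoints. For a unit $u$ and $x\in[n]^{V(S)}$, let $T_u^S(x)=|\partial_x^Su(y)|$ if $x$ is injective, and zero otherwise. For $U\subseteq V(S)$ and $T\ge0$, define
$$\|T\|_U=\Big\|n^{-|U|/2}\sum_{x_U}T(x)\Big\|,$$
where the outer norm is over the remaining coordinates of $x$. Put $\Lambda=\Lambda_{|S|}(y)$. Cauchy–Schwarz gives
$$\|T_u^S\|_U\le\|T_u^S\|\le2^{|S|/2}\Lambda.\tag{9}$$

We also use the following inequality. If $\Psi_0,\dots,\Psi_q$ are nonnegative functions of subsets of the coordinates, and each coordinate occurs in at least two of them, then
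$$\sum_x\prod_i\Psi_i\le\prod_i\|\Psi_i\|.\tag{10}$$
To see this, sum out one coordinate at a time. For two or more vectors, the sum of their entrywise product is at most the product of their Euclidean norms.

**Lemma C.1.** *There is $C=C(|S|,D)$ such that, for every unit $u$ and every $U\subseteq V(S)$,*
$$\|T_u^S\|_U\le C\Lambda^C\,\Gamma\,n^{-\operatorname{td}(S[U])/2}.$$

*Proof.* We induct on the layer $j$, for all $S$ and $U$ at once, with $W_1\cdots W_j$ in place of $\Gamma$.

*Inputs.* Here $T_u^S=0$ unless $S$ is a single edge. In that case it has at most two nonzero entries, each at most $\Lambda$. Hence $\|T^S_u\|_U\le2\Lambda n^{-|U|/2}$, and $|U|\ge\operatorname{td}(S[U])$.

*Affine units.* The triangle inequality multiplies the bound by at most $W_j$.

*Gates.* Let $u=\varphi(z,z')$. By the chain rule, $T_u^S$ is bounded pointwise by a sum of boundedly many terms
$$\Lambda\prod_{i=1}^qT_{z_i}^{S_i},$$
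where $S_1,\dots,S_q$ partition $S$ and $z_i\in\{z,z'\}$. Fix one term. Let $B$ be the set of vertices of $U$ that lie in at least two of the sets $V(S_i)$. Put
$$U_i=(U\cap V(S_i))\setminus B,\qquad\Psi_i=n^{-|U_i|/2}\sum_{x_{U_i}}T_{z_i}^{S_i}.$$
The coordinates in $U_i$ occur only in factor $i$. Therefore
$$\Big\|\prod_iT_{z_i}^{S_i}\Big\|_U=n^{-|B|/2}\Big\|\sum_{x_B}\prod_i\Psi_i\Big\|\le n^{-|B|/2}\prod_i\|T_{z_i}^{S_i}\|_{U_i}.$$
For the inequality, test against a nonnegative unit vector $\Psi_0$ in the coordinates outside $U$, and apply (10).

The graph $S[U\setminus B]$ is the disjoint union of the graphs $S_i[U_i]$. Hence
$$\operatorname{td}(S[U])\le|B|+\max_i\operatorname{td}(S_i[U_i]).$$
Apply the bound already proved for affine units to one factor attaining the maximum, and apply (9) to the others. The gain is used only once, which completes the induction. ∎

*Proof of Theorem 4.2(1).* In (8), fix $ab$, $x_a$ and $x_b$, and take $U=V(iH)\setminus\{a,b\}$. Then $U\subseteq V(S)$ and $|U|=iv-2$. The graph $S[U]$ contains a copy of $H$ with the two ends of an edge deleted, so $\operatorname{td}(S[U])\ge t_-$. Lemma C.1, applied to the unit $u_{x_ax_b}$, gives
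$$n^{-(iv-2)/2}\sum_{x_U}|\partial_x^Sg_{x_ax_b}|\le C\Lambda^C\sigma\Gamma n^{-t_-/2},$$
where the sum is over injective placements.

There are at most $n^2$ choices of $(x_a,x_b)$, and $\kappa$ is bounded for $s\in I$. By stability,
$$\sup_{s\in I}|\mathbb E\langle g,\nabla\bar\chi_i\rangle|\le\sigma\Gamma\,n^{1-t_-/2+o(1)}\le n^{-\varepsilon+o(1)}.$$
Lemma A.1 finishes the proof. ∎

## D Matching Constructions

### D.1 One Gradient Suffices

**Lemma D.1.** *If $\int_0^\tau\mathbb E\|g-\theta\nabla\bar\chi\|^2ds\to0$, then $f$ is accurate.*

*Proof.* By (5), Cauchy–Schwarz and $h\le1/\eta$, replacing $g$ by $\theta\nabla\bar\chi$ changes (4) by $o(1)$. We make this replacement.

We claim that $\operatorname{Var}\|\nabla\bar\chi\|^2=O(1/n)$, uniformly in $s$. Up to a constant factor, $\|\nabla\bar\chi\|^2$ is $n^{-v}$ times a sum over pairs of embeddings of $H$ that share a marked edge $e$. Each term is $(1-m_e^2)^2$ times the product of $m$ over the unmarked edges of both embeddings.

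Consider the covariance of the terms for pairs $(1,2)$ and $(3,4)$. It vanishes unless the two pairs share a vertex. By symmetry of the $m_e$, it also vanishes unless each edge of each image lies in another image. So in a contributing quadruple every vertex lies in at least two images, and there are at most $2v$ vertices.

Suppose there are exactly $2v$. Then each vertex lies in exactly two images. The ends of the first marked edge lie in images 1 and 2. If a vertex lies only in these two images, each edge at that vertex lies in both, and so does its other end. By connectivity, images 1 and 2 avoid images 3 and 4, a contradiction. Thus only $O(n^{2v-1})$ quadruples contribute, which proves the claim.

Since $\mathbb E\bar h=1$, the claim and (5) show that the first term of (4) is
$$\tfrac12\theta^2\,\mathbb E\bar\chi(Y_\tau)^2+O(\tau/\sqrt n)=\tfrac12\theta^2+o(1).$$
By (5), the integral subtracted in (4) is $\theta\,\mathbb E[\bar\chi\bar h(Y_\tau)]=\theta\int z\,d\nu+o(1)$. Together with (6) and (1), this gives
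$$\mathrm{Err}_P(f)\to\mathrm{KL}(\nu\|N(0,1))+\frac{\theta^2}2-\theta\int z\,d\nu=\mathrm{KL}(\nu\|N(\theta,1))<\delta^2.\qquad∎$$

### D.2 General Patterns

*Proof of Theorem 4.2(2).* For a coloring $\gamma:[n]\to V(H)$, let $\chi^\gamma$ be $v^v$ times the part of the sum defining $\chi$ in which $\gamma(x_a)=a$ for every $a$. Its mean over a uniform coloring is $\chi$. Distinct placements in this sum give distinct monomials, so $\mathbb E(\chi^\gamma)^2\le v^{2v}$.

Averaging independent colorings shows that some $\lceil\log n\rceil$ colorings have an average $\chi'$ with $\mathbb E(\chi'-\chi)^2=O(1/\log n)$. Fix them and take $g=\theta\nabla\bar\chi'$. By (5) and Lemma D.1, this denoiser is accurate.

It remains to compute it. For one coloring and a set $U\subseteq V(H)$, define
$$\Phi_U=n^{-|U|/2}\sum_{x_U}\ \prod_{ab\in E(H):\ \{a,b\}\cap U\ne\emptyset}m_{x_ax_b}.$$
All placements respect the coloring, and there is one such unit for each placement of the vertices outside $U$. If $H[U]$ is disconnected, $\Phi_U$ is the product of the units of its components. If it is connected, choose $w$ whose deletion lowers its treedepth and use
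$$\Phi_U=n^{-1/2}\sum_{x_w}\Phi_{U\setminus\{w\}}\prod_{wb\in E(H),\ b\notin U}m_{x_wx_b}.$$
In round $j$, perform these sums for all connected $U$ of treedepth $j$. A round has one layer with weight bound $\sqrt n$ and boundedly many product layers with weight bound $1$.

For a pair $e$, the output $ng_e$ is a constant times $1-m_e^2$ times an average over the colorings. A coloring contributes $\Phi_{V(H)\setminus\{a,b\}}$ if the ends of $e$ have colors $a,b$ with $ab\in E(H)$, and zero otherwise. Hence $t_+$ rounds suffice, with $\Gamma=O(n^{t_+/2})$ and polynomial size.

Each $\Phi_U$ has second moment at most one, by orthogonality of its monomials. The other units are averages and products of boundedly many factors, and they have bounded second moments by Lemma B.1. Proposition 4.1 gives stability. ∎

### D.3 Cycles with PPGN

*Proof of Theorem 4.2(3).* Let $\mathbf M$ be the symmetric matrix with off-diagonal entries $m_e/\sqrt n$ and zero diagonal. Define
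$$\mathbf U_0=\mathbf I,\qquad\mathbf U_1=\mathbf M,\qquad\mathbf U_{j+1}=\mathbf M\mathbf U_j-\rho\,\mathbf U_{j-1}.$$
Let $\mathbf S_j(a,b)$ be the total weight of the self-avoiding paths with $j$ edges from $a$ to $b$, where a path's weight is the product of its entries of $\mathbf M$. Thus $\mathbf S_0=\mathbf I$. For $j\ge1$, $\mathbf S_j$ has zero diagonal and entries of $L^4$ norm $O(n^{-1/2})$. This follows by conditioning on the $|m_e|$ and using hypercontractivity for their signs.

We claim that $\mathbf R_j=\mathbf M\mathbf S_j-\mathbf S_{j+1}-\rho\,\mathbf S_{j-1}$ satisfies $\mathbb E\|\mathbf R_j\|_F^2=O(1)$, uniformly in $s$. The entry $(\mathbf M\mathbf S_j)(a,b)$ sums over walks $a,x_1,\dots,x_{j+1}=b$ in which the $x_i$ are distinct and $x_1\ne a$. There are three cases.

- **$a$ is none of the $x_i$.** These walks give $\mathbf S_{j+1}(a,b)$.
- **$a=x_2$.** These walks give $(\mathbf M^2)(a,a)\,\mathbf S_{j-1}(a,b)$, minus a correction for choices of $x_1$ on the remaining path. Since $(\mathbf M^2)(a,a)-\rho$ has $L^4$ norm $O(n^{-1/2})$, replacing this factor by $\rho$ costs $O(1)$ in expected squared Frobenius norm. The correction weights each path by an $O(1/n)$ function of the $|m_e|$. Distinct paths remain orthogonal, so the correction costs $O(1/n)$.
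- **$a=x_q$ with $q\ge3$.** The walk has $j+1$ distinct edges, and each edge set arises boundedly many times. There are $j-1$ free vertices if $a\ne b$, and $j$ if $a=b$. By orthogonality, the second moments are $O(n^{-2})$ and $O(n^{-1})$ respectively.

This proves the claim. The differences $\boldsymbol\Delta_j=\mathbf U_j-\mathbf S_j$ satisfy
$$\boldsymbol\Delta_0=\boldsymbol\Delta_1=0,\qquad\boldsymbol\Delta_{j+1}=\mathbf M\boldsymbol\Delta_j-\rho\,\boldsymbol\Delta_{j-1}+\mathbf R_j.$$
We have $\|\mathbf M\|_{\rm op}\le C$ except with probability $O(e^{-n})$ (Vershynin, 2018, Section 4.4), and all entries are always polynomially bounded. Hence $\mathbb E\|\boldsymbol\Delta_j\|_F^2=O(1)$.

For the $\ell$-cycle, $\partial_e\bar\chi=\sqrt{2\ell/n}\,(1-m_e^2)\,\mathbf S_{\ell-1}(e)$. Take
$$g_e=\theta\sqrt{2\ell/n}\,(1-m_e^2)\,\mathbf U_{\ell-1}(e).$$
The error in Lemma D.1 is $O(\tau/n)$, so the denoiser is accurate.

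Use the matrices $\mathbf X_j=\sqrt n\,\mathbf U_j$, for $1\le j<\ell$, as channels. The recursion for $\mathbf U_j$ implies, by induction,
$$\mathbf X_{i+j}=n^{-1/2}\big(\mathbf X_i\mathbf X_j-\rho\,\mathbf X_{i-1}\mathbf X_{j-1}\big).$$
A product involving $\mathbf X_0=\sqrt n\,\mathbf I$ is implemented as a skip connection or a diagonal bias. So $L$ matrix multiplication layers produce all channels with $j\le2^L$, with gain $O(n^{L/2})$. The output is $u_e=\theta\sqrt{2\ell}\,(1-m_e^2)\mathbf X_{\ell-1}(e)$, with $\sigma=1/n$.

By permutation symmetry and the bounds on $\mathbf S_j$ and $\boldsymbol\Delta_j$, every entry of every channel has bounded second moment, including the diagonal entries. Lemma B.1 gives the same for the product gates. Proposition 4.1 then gives stability. ∎

## E The Lower Bound for Arbitrary Weights

We prove Theorem 4.4. Case 1 reduces to case 2. For those $n$ with $G^2\ge n$, the right side of (4) is at least $\eta G^2/2-G/\eta$, which tends to infinity, so (3) holds. For the other $n$, Lemma B.1 gives the derivative bound of case 2.

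Put $d=\ell-1$ and $N=n^c$. In (8), fix the input $y$, the edge $ab$, its image $e=x_ax_b$, and the placement of the other $i-1$ cycles. Write $\partial'$ for the mixed derivative along those other cycles. The remaining sum runs over paths $x_0=x_a,x_1,\dots,x_d=x_b$ through distinct unused nodes:
$$\Sigma=\sum_{x_1,\dots,x_{d-1}}\Big(\prod_{j=1}^d\kappa(y_{x_{j-1}x_j})\Big)\,\partial_{x_0x_1}\cdots\partial_{x_{d-1}x_d}\,\partial'g_e.$$
We will show that, for $s\in I$,
$$|\Sigma|\le C\,(N^Dn^{1-K})^{1/2}\,n^{(d-1)/2}\,\|\nabla^d\partial'g_e\|.\tag{11}$$

### E.1 Unequal Vertex Classes

Let $\omega=2^{1/3}$ and $\alpha_0=0$. Define $\alpha_j=\lambda_j-\alpha_{j-1}$, where
$$\lambda_j=\begin{cases}\omega/2&j\text{ even},\\1/2&j\text{ odd and }\alpha_{j-1}<1/6,\\\omega^2/2&j\text{ odd and }\alpha_{j-1}\ge1/6.\end{cases}$$
The even-indexed $\alpha_j$ rise by $(\omega-1)/2<0.13$ when below $1/6$. Otherwise they fall by $(\omega^2-\omega)/2<1/6$. They therefore stay in $[0,0.3]$, and all $\alpha_j$ lie in $[0,0.63]$.

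For a nonempty $J\subseteq[d]$, put $w(J)=\sum_{j\in J}(-1)^j\lambda_j$. Then $2w(J)=k_0+k_1\omega+k_2\omega^2$, for integers with $|k_0|+|k_1|+|k_2|=|J|$. This is a nonzero algebraic integer, so the product of its three conjugates has modulus at least one. Each conjugate has modulus at most $\omega^2|J|$. Hence
$$|w(J)|\ge\frac1{6|J|^2}.\tag{12}$$

Let $V_0=\{x_0\}$ and $V_d=\{x_d\}$. Let $V_1,\dots,V_{d-1}$ be disjoint sets of unused nodes with $|V_j|=\lceil n^{\alpha_j}\rceil$. Define *slot* $j$ as $V_{j-1}\times V_j$. It has at most $4n^{\lambda_j}$ elements, and different slots contain different edges.

### E.2 Derivative Matrices Have Low Rank

For $J\subseteq[d]$ and a smooth function $u$, arrange the numbers $\big(\prod_{j\in J}\partial_{e_j}\big)u(y)$, with $e_j$ in slot $j$, as a matrix. Odd slots index rows and even slots index columns. Let $\operatorname{rk}_J(u)$ be its rank divided by $n^{\sum_{j\in J}\lambda_j/2}$.

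This normalized rank is subadditive, and it is multiplicative under Kronecker products on disjoint sets of slots. Rank is at most the smaller dimension, so
$$\operatorname{rk}_J(u)=O(n^{-|w(J)|/2}).\tag{13}$$

Set $d_0=2$ and $d_t=12Kd_{t-1}^3$.

**Lemma E.1.** *Let $u$ be a unit in a layer at most $t$, and let $\partial''$ be a fixed mixed derivative of bounded order, possibly zero. If $|J|\ge d_t$, then $\operatorname{rk}_J(\partial''u)=O(N^tn^{-K})$.*

*Proof.* For $t=0$ the matrix is zero, since $u$ depends on at most one entry. For an affine unit of layer $t$, subadditivity gives the bound as soon as $|J|\ge d_{t-1}$.

For a gate, the chain rule writes the matrix as a sum of boundedly many scalar multiples of Kronecker products. The factors are derivative matrices of affine units of layer $t$, and their slot sets partition $J$. Factors with no slots are scalars.

If some factor has at least $d_{t-1}$ slots, it contributes $O(N^tn^{-K})$, and the others contribute $O(1)$ by (13). Otherwise there are at least $d_t/d_{t-1}=12Kd_{t-1}^2$ factors with nonempty slot sets. By (12) and (13), each contributes $O(n^{-1/(12d_{t-1}^2)})$. Their product is $O(n^{-K})$. ∎

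Solving the recursion gives $d_D\le(48K)^{3^D/2}\le d$. Also $\frac12\sum_{j=1}^d\lambda_j\le1+\sum_{j=1}^{d-1}\alpha_j$. The matrix of $\partial'g_e$ on all $d$ slots therefore has rank at most
$$r_*=C\,N^Dn^{1-K}\prod_{j=1}^{d-1}|V_j|.$$
Multiply each entry by $\prod_j\kappa(y_{e_j})$, and call the resulting matrix $\mathbf T$. This only rescales rows and columns, so the rank bound persists.

### E.3 Averaging over the Classes

Let $\Sigma_V$ be the part of $\Sigma$ in which $x_j\in V_j$ for all $j$. Each internal vertex of a path belongs to one odd edge and one even edge. Distinct paths therefore occupy distinct rows and distinct columns of $\mathbf T$. Their sum is bounded by the nuclear norm, which gives
$$|\Sigma_V|\le\sqrt{r_*}\,\|\mathbf T\|_F.$$

Now choose the disjoint sets $V_j$ uniformly at random. Every path survives with the same probability
$$\pi\ge n^{-(d-1)}\prod_{j=1}^{d-1}|V_j|,$$
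so $\Sigma=\pi^{-1}\mathbb E_V\Sigma_V$.

An arbitrary tuple of ordered pairs $(e_1,\dots,e_d)$ indexes an entry of $\mathbf T$ only if the second endpoint of $e_j$ lies in $V_j$ for every $j<d$. This event has probability at most $\pi$. Since $\kappa$ is bounded,
$$\mathbb E_V\|\mathbf T\|_F^2\le C\pi\,\|\nabla^d\partial'g_e\|^2.$$
Thus $|\Sigma|\le C\sqrt{r_*/\pi}\,\|\nabla^d\partial'g_e\|$, which proves (11).

Finally, sum (11) over the placements of the other cycles. By Cauchy–Schwarz, the norms $\|\nabla^d\partial'g_e\|$ sum to at most $Cn^{(i-1)\ell/2}\|\nabla^{i\ell-1}g_e\|$. Substituting in (8) gives
$$\int_I|\mathbb E\langle g,\nabla\bar\chi_i\rangle|\,ds\le\frac Cn\,(N^Dn^{1-K})^{1/2}\sum_e\int_I\mathbb E\|\nabla^{i\ell-1}g_e\|\,ds=O\big(n^{(cD+c+3-K)/2}\big)=O(n^{-1/2}).$$
Lemma A.1 shows that the backbone is blind. ∎
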